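# One exchange argument for the computation of Graver test sets in LP and IP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hemmecke showed that a completion procedure computes the Graver basis (IP) or the circuits (LP) of a rational matrix. The input is a finite set of non-zero generators of the kernel, closed under negation in the IP-case. We prove both statements by one short argument. Write a kernel vector as a sum of computed vectors, or of their multiples in LP, of least weight. If the first summand did not reduce the vector, it could be distributed among the other summands, and the weight would drop.

**AMS classification:** 90C10, 90C05

**Keywords:** Graver test sets, circuits, completion procedure

## 1 Introduction

Let $A\in\mathbb Q^{d\times n}$. We are concerned with the programs
$$\min\{c^\intercal z : Az=b,\ z\in\mathbb X,\ z\ge 0\},$$
where either $\mathbb X=\mathbb Z^n$ (the IP-case) or $\mathbb X=\mathbb R^n$ (the LP-case). Throughout, $K:=\{v\in\mathbb X: Av=0\}$.

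**Definition 1** *(Universal test set)* A finite set $T\subseteq\mathbb Q^n$ is a **universal test set** if, for all $b\in\mathbb Q^d$ and $c\in\mathbb R^n$, every feasible but non-optimal $z_0$ admits $t\in T$ and $\alpha>0$ with $c^\intercal t>0$ and $z_0-\alpha t$ feasible.

Graver [4] constructed such sets in both cases. The main result of Hemmecke [5] is that a completion procedure running inside $K$ terminates and computes them. We prove this result as Theorem 1, for the same algorithms and for all choices made during a run. The proof relies on no cited result.

In [5] correctness is proved twice, by different methods. The IP proof minimizes a sum of 1-norms. The LP proof is a double induction: it passes through the zero components of a circuit in order, and for each of them it removes the offending summands one at a time, keeping the earlier components clear.

Here one extremal choice and one identity serve both cases. In LP we minimize the number of components used by the summands. A single pivot then gives a contradiction, and the double induction disappears. In IP the same identity becomes the known exchange of two summands. For the IP-case taken alone we therefore only trim the known proof. The simplification of the theorem is that it no longer needs a second, longer argument.

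We close the introduction with the origins of the ideas. Completion procedures are surveyed by Buchberger [1], and the integer algorithm goes back to Pottier [9]. The minimization of 1-norms is taken from [5], where it is related to work of Urbaniak [11] and Cornuéjols et al. [2]. It recurs in [8, Lemma 3.3], and the framework of [5] is developed further in [7]. A continuous version of that minimization is used for extreme rays in [6, Lemma 4.3]. It needs positive multipliers and the attainment of the optimum of a linear program, neither of which is needed below.

Our pivot is a step of Gaussian elimination. The same regrouping of a cancelling sum occurs in the textbook proof of Buchberger's criterion [3, Chapter 2, §6]. Shin [10, §4.4] uses successive eliminations to reduce a combination of circuit vectors to a single one.

## 2 Graver test sets

### 2.1 Main idea

Write $u\sqsubseteq v$ if each component $u^{(j)}$ lies between $0$ and $v^{(j)}$, endpoints included. Let $\operatorname{supp}(v):=\{j:v^{(j)}\ne0\}$.

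**Definition 2** *(Reducibility and weight)* The relation $g\preceq s$, read "$g$ reduces $s$", and the **weight** $w$ of a finite list of vectors in $\mathbb X$ are given by the following table.

| | IP-case | LP-case |
|---|---|---|
| $g\preceq s$ | $g\sqsubseteq s$ | $\operatorname{supp}(g)\subseteq\operatorname{supp}(s)$ |
| $w(v_1,\dots,v_k)$ | $\sum_i\lVert v_i\rVert_1$ | $\operatorname{card}\bigcup_i\operatorname{supp}(v_i)$ |

The relation $\preceq$ is reflexive and transitive, and weights are non-negative integers. An element $z$ of a set $M$ is **minimal** in $M$ if $y\in M$ and $y\preceq z$ imply $z\preceq y$.

We shall lower weights by means of the identity
$$v_1+v_2+\dots+v_k=\sum_{i=2}^k(v_i+t_iv_1),\qquad\text{where } t_2+\dots+t_k=1. \tag{1}$$
In the IP-case all of $v_1$ goes to one other summand. In the LP-case it is shared among them.

First we check the standard fact that both Graver test sets describe the minimal elements of $K\setminus\{0\}$.

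### 2.2 IP-Graver test sets

**Definition 3** The set $G_{IP}(A)$ is the union, over all closed orthants $\mathbb O$, of the minimal Hilbert bases of $K\cap\mathbb O$, that is, of the inclusion-minimal generating sets of these monoids.

**Lemma 1** *In the IP-case, $G_{IP}(A)$ is the set of minimal elements of $K\setminus\{0\}$.*

**Proof.** For $z\in\mathbb O$, the relation $y\sqsubseteq z$ says that both $y$ and $z-y$ lie in $\mathbb O$. So a non-zero $z\in K\cap\mathbb O$ is minimal exactly when it is not a sum of two non-zero elements of $K\cap\mathbb O$. Such vectors belong to every generating set of this monoid, and they generate it by induction on the 1-norm. $\square$

### 2.3 LP-Graver test sets

**Definition 4** A **circuit** is an integer vector with coprime components whose support is inclusion-minimal among the non-zero vectors of the real kernel of $A$. The set of circuits is $G_{LP}(A)$.

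**Lemma 2** *In the LP-case, let $z$ be minimal in $K\setminus\{0\}$. Then every $y\in K$ with $y\preceq z$ is a multiple of $z$, and $z$ is a multiple of a circuit.*

**Proof.** For $j\in\operatorname{supp}(z)$, the support of $y-(y^{(j)}/z^{(j)})z$ is properly contained in that of $z$, so this vector is zero. Thus $\{y\in K:y\preceq z\}$ is a line. It is defined by rational equations, so it contains an integer vector with coprime components. $\square$

## 3 Computation of Graver test sets

### 3.1 Algorithmic pattern

We recall the procedure of [5].

**Reduction and S-vectors**

If $0\ne g\preceq s$, a **reduction step** replaces $s$ by $s'=s-\alpha g$. In the IP-case $\alpha=1$. In the LP-case $\alpha$ is any number for which $\operatorname{supp}(s')\subsetneq\operatorname{supp}(s)$. The function $\operatorname{normalForm}(s,G)$ performs reduction steps with vectors $g\in G$ as long as possible and returns what is left.

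The **S-vectors** of a pair $f,g$ are
$$S(f,g):=\{f+g\}\quad\text{(IP)},\qquad S(f,g):=\Bigl\{f-\frac{f^{(j)}}{g^{(j)}}\,g\ :\ f^{(j)}g^{(j)}\ne0\Bigr\}\quad\text{(LP)}.$$

**Algorithm**

*Input:* a finite set $F\subseteq K\setminus\{0\}$. In the IP-case, $F=-F$ and $F$ generates $K$ over $\mathbb Z$. In the LP-case, $F$ spans $K$ over $\mathbb R$, as it does whenever it generates the rational kernel over $\mathbb Q$.

```
G := F
C := union of S(f,g) over all f,g in G
while C is not empty do
    remove any element s from C
    f := normalForm(s,G)
    if f ≠ 0 then
        add the elements of S(f,g) to C, for every g in G
        add f to G
return G
```

### 3.2 Termination and correctness

**Theorem 1** *For every input $F$ as above, and whatever choices are made, the algorithm stays inside $K$ and terminates. Every non-zero $z\in K$ is reduced by some element of the output $G$. In particular:*

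1. *In the IP-case, $G$ contains $G_{IP}(A)$, and $G_{IP}(A)$ is the set of minimal elements of $G$.*
2. *In the LP-case, $G$ contains a non-zero multiple of every circuit. Scaling the minimal elements of $G$ to coprime integer vectors, with both signs, yields exactly $G_{LP}(A)$.*

**Proof of termination.** Reduction steps and S-vectors do not leave $K$. Each reduction step lowers $w(s)$, so normalForm terminates. Each pass of the main loop removes an element from $C$, and each vector added to $G$ contributes finitely many new ones. It therefore suffices to show that the sequence $f_1,f_2,\dots$ of added vectors is finite. By construction, $f_a\not\preceq f_b$ for $a<b$.

In the LP-case the supports of these vectors are distinct, so there are fewer than $2^n$ of them.

In the IP-case we use the usual proof of Dickson's lemma. An infinite sequence of non-negative integers has an infinite non-decreasing subsequence: repeatedly pick a least entry beyond the previous pick. If $(f_a)$ were infinite, we could apply this in turn to the $2n$ quantities $\max(0,\pm f_a^{(j)})$. This would give $a<b$ with $f_a\sqsubseteq f_b$, a contradiction. $\square$

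**Proof of correctness.** In the IP-case, call the elements of $G$ **terms**, and call a vector **critical** if it was in $C$ at some time. In the LP-case, extend both names to all non-zero real multiples.

A reduction step splits $s$ as $\alpha g+s'$, with $\|s\|_1=\|g\|_1+\|s'\|_1$ in IP and $\operatorname{supp}(s)=\operatorname{supp}(\alpha g)\cup\operatorname{supp}(s')$ in LP. Every element of $C$ was split in this way until the remainder was zero or was added to $G$. Hence:

> $(*)$ In any list, a critical vector can be replaced by terms without changing the sum or the weight of the list.

Let $0\ne z\in K$. Since $F\subseteq G$, we can write $z=v_1+\dots+v_k$ with terms $v_i$. Choose such a list of least weight. We claim that $v_1\preceq z$. Suppose not. We choose $t_2,\dots,t_k$ with sum $1$ so that the list of vectors $u_i:=v_i+t_iv_1$, $2\le i\le k$, has smaller weight.

* *IP-case.* Some $v_m$ has the opposite sign to $v_1$ in some component, since otherwise $v_1\sqsubseteq z$. Put $t_m=1$ and all other $t_i=0$. The weight drops because $\|v_m+v_1\|_1<\|v_m\|_1+\|v_1\|_1$.
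* *LP-case.* There is a $j$ with $v_1^{(j)}\ne0=z^{(j)}$. Put $t_i=-v_i^{(j)}/v_1^{(j)}$. These numbers sum to $1$ because $z^{(j)}=0$. The weight drops because the union of the supports loses $j$ and gains nothing.

By (1), $z=u_2+\dots+u_k$. If $u_i$ is neither $v_i$ nor $0$, then it is an S-vector of two distinct elements $f,g\in G$, up to a non-zero factor in the LP-case. The sets $S(f,g)$ and $S(g,f)$ agree up to such factors, and one of them was put into $C$. So $u_i$ is critical. Deleting zeros and applying $(*)$, we obtain a list of terms with sum $z$ and smaller weight. This contradiction proves the claim, and so an element of $G$ reduces $z$.

It remains to read off statements 1 and 2. If $z$ is minimal in $K\setminus\{0\}$, an element of $G$ that reduces it equals $z$ in IP and is a multiple of $z$ in LP, by Lemma 2. That element is also minimal in $G$. Conversely, let $g$ be minimal in $G$, and let $y\in K\setminus\{0\}$ satisfy $y\preceq g$. Some $g'\in G$ has $g'\preceq y\preceq g$, whence $g\preceq g'\preceq y$. So $g$ is minimal in $K\setminus\{0\}$. Lemmas 1 and 2 now give both statements. $\square$

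**Remark.** In [5] the test set is extracted by keeping those $z\in G$ that no other element of $G$ reduces. In the IP-case these are the minimal elements, because $\sqsubseteq$ is antisymmetric. The same holds in the LP-case if no two input vectors are proportional. Indeed, a vector reducing a minimal $z$ is proportional to $z$, and the algorithm never adds a multiple of a vector already in $G$. Some proviso is needed for that rule, as $K=\mathbb Rv$ and $F=\{v,2v\}$ show. Theorem 1 needs none.

## 4 Optimizing using test sets

The proof of Theorem 1 is complete. We append the standard derivation of Graver's result that the computed sets provide improving directions.

**Corollary 1** (Graver [4]) *The sets $G_{IP}(A)$ and $G_{LP}(A)$ are universal test sets in the IP-case and in the LP-case, respectively.*

**Proof.** Both sets are finite by Theorem 1. We first show the positive sum property: every non-zero $z\in K$ is a sum of minimal elements $y_i$ of $K\setminus\{0\}$ with $y_i\sqsubseteq z$.

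Choose $y\in K\setminus\{0\}$ with $y\sqsubseteq z$ and $w(y)$ least. In the IP-case $y$ is clearly minimal. In the LP-case, suppose that some $q\in K\setminus\{0\}$ has $\operatorname{supp}(q)\subsetneq\operatorname{supp}(y)$. Among the ratios $y^{(j)}/q^{(j)}$ with $j\in\operatorname{supp}(q)$, let $\alpha$ have least absolute value. Then $\frac12(y-\alpha q)\sqsubseteq y$ is non-zero and has smaller support, which is impossible. So $y$ is minimal in this case too, and we scale it up as far as $y\sqsubseteq z$ permits. In both cases $z-y\sqsubseteq z$ and $w(z-y)<w(z)$, and induction gives the decomposition.

Now let $z_0,z_1$ be feasible with $c^\intercal z_1<c^\intercal z_0$, and decompose $z_0-z_1$ in this way. Some summand $y_i$ has $c^\intercal y_i>0$. The point $z_0-y_i$ lies componentwise between $z_0$ and $z_1$, and $y_i\in K$, so this point is feasible. By Lemmas 1 and 2, $y_i$ belongs to $G_{IP}(A)$ or is a positive multiple of a circuit, respectively. $\square$

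The choice of improving steps that makes augmentation finite is a separate question, treated in [5, Section 4].

## 5 Conclusions

Both completion algorithms are correct for the same reason. Reduction steps preserve the weight of a sum, while a summand that does not reduce the sum can be distributed among the others so that the weight falls. Once the weight is fixed, the two cases differ only in the coefficients $t_i$ of identity (1).
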